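# Poisson Domination for Poisson Subsampled Rényi Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu & Wang (2019) express the Rényi differential privacy (RDP) of a Poisson subsampled mechanism through a binomial sum. The sum measures one direction of one divergence. We ask what it certifies, by itself, about a whole composition. We prove that if the sampling rates are at most $\gamma$ and the order-$\alpha$ sums total at most $b$, then the transcript is a post-processing of one Poisson and one exponential random variable. The mechanisms are arbitrary, their privacy parameters may be chosen adaptively, and they need to satisfy RDP in one direction only. This gives a closed-form $(\epsilon,\delta)$ guarantee that is optimal up to replacing $b$ by $b+1$, for every $\gamma$, $b$, $\epsilon$ and integer $\alpha\ge2$. For long compositions the guarantee converges to the true privacy curve, which every conversion of the total RDP curve misses by an unbounded factor in $\delta$.

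## 1. Introduction

Private learning algorithms such as NoisySGD repeat one operation many times: keep each record with probability $\gamma$, then run a private mechanism $\mathcal M$ on the sample. The moments accountant (Abadi et al., 2016; Mironov, 2017) bounds the RDP of each round, adds the bounds, and converts the total to $(\epsilon,\delta)$-DP.

The first of these steps is well understood. If $\mathcal M$ has RDP function $\epsilon_{\mathcal M}(\cdot)$, put

$$
\beta=\sum_{\ell=2}^{\alpha}\binom{\alpha}{\ell}(1-\gamma)^{\alpha-\ell}\gamma^{\ell}\left(e^{(\ell-1)\epsilon_{\mathcal M}(\ell)}-1\right). \tag{1}
$$

Zhu & Wang (2019) identified $\log(1+\beta)/(\alpha-1)$ as the sharp bound on the divergence of the output with a record from the output without it. The reverse divergence is harder. They controlled it at the price of a factor 3 inside the logarithm, and removed that factor when the odd Pearson–Vajda divergences of $\mathcal M$ are nonnegative. A pair of Poisson distributions was their example of this condition failing. Steinke (2022) later showed that the condition is unnecessary.

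We ask a different question about (1). *Among all compositions of Poisson subsampled mechanisms whose sums $\beta$ have a given total, which is the least private?* Up to a small correction, the answer is that same counterexample, a pair of Poisson distributions. Our contributions are the following.

1. We show that every such composition is dominated by an explicit Poisson pair together with one exponential pair (Theorem 5). The resulting accountant evaluates three Poisson probabilities per direction. It needs no information about the reverse divergence and remains valid under fully adaptive composition.

2. We show that compositions with total $b+1$ reach the bound stated for total $b$ (Theorem 8). We also show that the exponential pair is the smallest correction of its kind (Theorem 10).

3. We show that the accountant is asymptotically exact for long compositions. There it improves on the optimal conversion of the RDP curve (Riess et al., 2026) by a factor at least of order $\sqrt{\log(1/\delta)}$ in $\delta$ (Theorem 12).

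## 2. Background and Problem Setup

Throughout, $\alpha\ge2$ is an integer and $\gamma\in(0,1)$. Datasets are neighbors if they differ by the presence of one record $x$. In a pair $(P,Q)$ of output laws, $P$ is the law with $x$ and $Q$ is the law without it. Output spaces are standard Borel.

**Privacy profiles and domination.**

**Definition 1 (Profile).** *The profile of a pair $\mathsf A=(P,Q)$ is $\delta_{\mathsf A}(\epsilon)=\sup_S\{P(S)-e^\epsilon Q(S)\}$, for $\epsilon\in\mathbb R$. We write $\mathsf A\preceq\mathsf A'$, and say that $\mathsf A'$ dominates $\mathsf A$, if $\delta_{\mathsf A}\le\delta_{\mathsf A'}$ on $\mathbb R$.*

By Blackwell's theorem (1953), $\mathsf A\preceq\mathsf A'$ holds exactly when one randomized map sends the two laws of $\mathsf A'$ to those of $\mathsf A$. We write $\otimes$ for the product of pairs, which preserves domination. Negative $\epsilon$ encodes the reverse direction:

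$$
\delta_{(Q,P)}(\epsilon)=1-e^\epsilon+e^\epsilon\,\delta_{(P,Q)}(-\epsilon). \tag{2}
$$

An algorithm is $(\epsilon,\delta)$-DP when both directions are at most $\delta$ for all neighbors.

**RDP and the moments accountant.** Let $D_s(P\|Q)=\frac1{s-1}\log\mathbb E_Q[(dP/dQ)^s]$ be the Rényi divergence. For $s>1$ it is infinite unless $P\ll Q$.

**Definition 2 (One-sided RDP).** *$\mathcal M$ has one-sided RDP $\epsilon_{\mathcal M}(\cdot)$ if $D_\ell(\mathcal M(X\cup\{x\})\,\|\,\mathcal M(X))\le\epsilon_{\mathcal M}(\ell)$ for all $X$, $x$ and integers $\ell\ge2$.*

Ordinary RDP also requires the reverse inequality. Counts released with nonnegative noise, such as the padded counts of Feldman et al. (2026), can satisfy Definition 2 although their ordinary RDP is infinite.

The standard conversion (Balle et al., 2020; Canonne et al., 2020) says that $(\alpha-1)D_\alpha(P\|Q)\le b$ implies

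$$
\delta_{(P,Q)}(\epsilon)\le\delta^{\rm MA}_b(\epsilon):=\frac{e^{b}}{\alpha c^{\alpha-1}},\qquad\text{where } c=\frac{\alpha}{\alpha-1}e^\epsilon. \tag{3}
$$

**Runs of subsampled mechanisms.** Consider a transcript with finitely many rounds. Let $P_t,Q_t$ be the laws of round $t$ given the earlier outputs.

**Definition 3 (Run).** *A pair of transcript laws is a $(\gamma,b)$-run if, along every transcript, the ratios $Z_t=dP_t/dQ_t$ exist and satisfy*

$$
Z_t\ge1-\gamma\quad\text{and}\quad\sum_t\beta_t\le b,\qquad\text{where }\beta_t=\mathbb E_{Q_t}[Z_t^\alpha]-1 .
$$

*We call $\beta_t$ the cost of round $t$. It may depend on the earlier outputs.*

**Lemma 4 (Zhu & Wang, 2019).** *Suppose a round applies a mechanism with one-sided RDP $\epsilon_{\mathcal M}(\cdot)$ to a fresh Poisson sample of rate $\gamma_t\le\gamma$. Then $Z_t\ge1-\gamma$, and $\beta_t$ is at most (1) evaluated at $\gamma_t$.*

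*Proof.* Given the sample $S$ of the other records, the two laws are $(1-\gamma_t)\mathcal M(S)+\gamma_t\mathcal M(S\cup\{x\})$ and $\mathcal M(S)$. For these the first claim is clear and the second is the binomial theorem. Both survive averaging over $S$, since $p^\alpha q^{1-\alpha}$ is jointly convex. □

So an analyst who chooses mechanisms and rates freely, and stops before the sums (1) total more than $b$, produces a $(\gamma,b)$-run. Conversely, every run arises in this way. Let the base mechanism draw from $Q_t$ when $x$ is absent from its input, and from $(P_t-(1-\gamma)Q_t)/\gamma$ when $x$ is present. Then (1) equals $\beta_t$.

**Related accountants and comparison inequalities.** Asoodeh et al. (2021) found the optimal conversion from one Rényi order, and Riess et al. (2026) found it for a whole RDP curve. Even these conversions are lossy (Zhu et al., 2022). Numerical accountants (Gopi et al., 2021) avoid the loss when a tight dominating pair for each round is fixed in advance, and we do not improve on them in that setting.

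Their natural extension to adaptively chosen parameters is invalid (Tran et al., 2026; Regehr et al., 2026), whereas RDP accounting stays valid (Feldman & Zrnic, 2021). For this setting, Tran et al. give a filter for subsampled Gaussians that is valid asymptotically but can underestimate the loss at realistic rates. Regehr et al. give a valid Gaussian filter for queries dominated by the remaining Gaussian budget. Our bound holds at every rate and for arbitrary mechanisms.

Poisson pairs appear as limits of compositions in Pandey et al. (2025). Here they appear as a non-asymptotic worst case. The closest technical precedent is Bentkus (2004), who compares additive martingales having bounded variance and one-sidedly bounded increments with Bernoulli and Poisson sums. We borrow his route through two-point laws. Our martingale is multiplicative and its $\alpha$th moment is constrained, so the passage to the Poisson law needs a new inequality (Lemma 15). Making two objects comparable by adjoining the same third object to both is known as catalysis (Jonathan & Plenio, 1999). Mu et al. (2021) relate Rényi divergences to Blackwell domination in large samples.

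**More symbols and notations.** Put

$$
a=1-\gamma,\qquad\psi(u)=u^\alpha-1-\alpha(u-1),\qquad\lambda=\frac{b}{\psi(a)} .
$$

With Poisson laws indexed by their mean and exponential laws by their rate, define

$$
\mathsf P_b=\big(\mathrm{Poi}(a\lambda),\ \mathrm{Poi}(\lambda)\big),\qquad\mathsf E=\big(\mathrm{Exp}(\alpha-1),\ \mathrm{Exp}(\alpha)\big).
$$

The likelihood ratio $L=dP/dQ$ of a pair is always regarded as a random variable under $Q$. That of $\mathsf P_b$ is $\Lambda_b=e^{\gamma\lambda}a^N$ with $N\sim\mathrm{Poi}(\lambda)$. It satisfies

$$
\log\mathbb E\Lambda_b^s=\lambda(a^s-1+s\gamma)\qquad(s\in\mathbb R). \tag{4}
$$

In particular $\mathbb E\Lambda_b^\alpha=e^b$. A product of independent $\Lambda_b$ and $\Lambda_{b'}$ has the law of $\Lambda_{b+b'}$.

## 3. Main results

**Theorem 5 (General upper bound).** *Every $(\gamma,b)$-run $\mathsf A$ satisfies*

$$
\mathsf A\ \preceq\ \mathsf A\otimes\mathsf E\ \preceq\ \mathsf P_b\otimes\mathsf E .
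$$

The first relation is trivial, and the second is proved in Appendix A. The exponential pair is paid for once, however many rounds there are. Its privacy loss has standard deviation $1/(\alpha-1)$, so it matters little at large orders. The profile of the right side is explicit.

**Corollary 6 (Closed-form accountant).** *Let $c$ be as in (3), let $m=(\gamma\lambda-\log c)/\log(1/a)$, and let $N_j\sim\mathrm{Poi}(a^j\lambda)$. The profile of $\mathsf P_b\otimes\mathsf E$ is*

$$
\bar\delta_b(\epsilon)=\Pr[N_1<m]-e^\epsilon\Pr[N_0<m]+\delta^{\rm MA}_b(\epsilon)\Pr[N_\alpha\ge m], \tag{5}
$$

*and $\bar\delta_b\le\delta_b^{\rm MA}$. An algorithm that produces a $(\gamma,b)$-run on all neighbors is $(\epsilon,\delta)$-DP with*

$$
\delta=\max\left\{\bar\delta_b(\epsilon),\ 1-e^\epsilon+e^\epsilon\bar\delta_b(-\epsilon)\right\}. \tag{6}
$$

For Rényi divergences the exponential pair cancels. This determines exactly what the easy direction implies about the hard one.

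**Corollary 7 (Both directions from one).** *Every $(\gamma,b)$-run $(P,Q)$ satisfies*

$$
\begin{aligned}
D_s(P\|Q)&\le\frac{\lambda}{s-1}\left(a^s-1+s\gamma\right)&&(1<s\le\alpha),\\
D_s(Q\|P)&\le\frac{\lambda}{s-1}\left(a^{1-s}-1+(1-s)\gamma\right)&&(s>1).
\end{aligned}
$$

*Neither bound can be improved.*

Both corollaries are proved in Appendix A. To state the converse, let $\delta_b^*(\epsilon)$ be the supremum of $\delta_{\mathsf A}(\epsilon)$ over all $(\gamma,b)$-runs.

**Theorem 8 (Lower bound).** *For all $b\ge0$ and $\epsilon\in\mathbb R$:*

1. *There are non-adaptive $(\gamma,b)$-runs $\mathsf A_n$ whose likelihood ratios converge in law to $\Lambda_b$. They satisfy $\delta_{\mathsf A_n\otimes\mathsf E}(\epsilon)\to\bar\delta_b(\epsilon)$.*
2. *$\delta_b^*(\epsilon)\le\bar\delta_b(\epsilon)\le\delta^*_{b+1}(\epsilon)$.*
3. *If $b\ge1$, then $\bar\delta_b(\epsilon)\le e\,\delta_b^*(\epsilon)$.*

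The proof is in Appendix B. The runs in part 1 repeat a subsampled counting query with exponential noise. In part 2, the analyst then spends one more unit of cost trying to move the likelihood ratio to $c$ in a single jump.

**Remark 9 (Nearly optimal accountant).** By (2), part 2 applies to the two-sided guarantee (6). No accountant that knows only $\alpha$, $\gamma$ and a total of $b+1$ can certify a smaller $\delta$ than (6) does for $b$. On the RDP scale, one unit is $1/(\alpha-1)$.

Charging each round for both directions would change little when $\alpha\gamma$ is small. On $[a,\infty)$, the second derivative of $u^{1-\alpha}$ is at most $a^{1-2\alpha}$ times that of $u^\alpha$. Hence the reverse cost $\mathbb E Z_t^{1-\alpha}-1$ is always at most $a^{1-2\alpha}\beta_t$.

The exponential pair cannot simply be deleted. For $b\ge1$, part 2 gives $\delta_b^*(\epsilon)\ge\bar\delta_0(\epsilon)>0$ for all $\epsilon$, whereas the profile of $\mathsf P_b$ vanishes for $\epsilon\ge\gamma\lambda$. It is also the smallest pair that can play its role in Theorem 5, as we prove in Appendix C.

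**Theorem 10 (The exponential pair is minimal).** *Fix $\alpha$. A pair $\mathsf C$ satisfies $\mathsf A\otimes\mathsf C\preceq\mathsf P_b\otimes\mathsf C$ for all $\gamma$, $b$ and all $(\gamma,b)$-runs $\mathsf A$ if and only if $\mathsf C$ has the same profile as $\mathsf E\otimes\mathsf S$ for some pair $\mathsf S$.*

Our accountant adds the costs $\beta_t$, whereas the moments accountant adds $\log(1+\beta_t)$. The totals differ by at most $\frac12\sum_t\beta_t^2$, which is negligible for many small rounds. Dropping the logarithm is still essential, because the logarithmic total cannot tell many small rounds from a single large one.

**Proposition 11 (The logarithm must be dropped).** *Let $\epsilon\ge0$ and $\alpha\,\delta_b^{\rm MA}(\epsilon)\le\gamma$. There is a single round with $Z\ge1-\gamma$ and $\log\mathbb EZ^\alpha\le b$ whose profile at $\epsilon$ is at least $(1-e^{-b})\,\delta_b^{\rm MA}(\epsilon)$.*

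*Proof.* Let $Z=c$ with probability $p=(e^b-1)c^{-\alpha}$, and $Z=(1-pc)/(1-p)$ otherwise. Since $pc\le\gamma$ and $c>1$, the second value lies in $[1-\gamma,1]$. So $\mathbb EZ^\alpha\le1+pc^\alpha=e^b$. The profile is at least $p(c-e^\epsilon)=pc/\alpha$, which is the stated quantity. □

Finally, we compare with all conversions of the RDP curve. Let $\delta^{\rm G}_\mu$ be the profile of $(\mathcal N(\mu,1),\mathcal N(0,1))$.

**Theorem 12 (Long compositions).** *Consider $T$ rounds at rate $\gamma$ whose base mechanisms have one-sided RDP $\epsilon_{\mathcal M}(\cdot)$, finite at every integer order. Let $\gamma\to0$ with $T\gamma^2(e^{\epsilon_{\mathcal M}(2)}-1)\to\mu^2>0$, and fix $\epsilon\ge0$.*

1. *The guarantee (6), minimized over $\alpha$, has limit superior at most $\delta_\mu^{\rm G}(\epsilon)$.*
2. *Suppose that, on some pair of neighbors, every base mechanism outputs $\nu_1$ when $x$ is sampled and $\nu_0$ otherwise, where $\nu_0,\nu_1$ are fixed and $D_2(\nu_1\|\nu_0)=\epsilon_{\mathcal M}(2)$. Then the true $\delta$ tends to $\delta_\mu^{\rm G}(\epsilon)$.*
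3. *In the setting of part 2, take any valid conversion rule that sees only the composition's two-sided RDP curve, at all real orders $s\ge1/2$. If $\epsilon\ge\epsilon_\mu$, its output has limit inferior at least $k_\mu\,\epsilon\,\delta_\mu^{\rm G}(\epsilon)$. Here $k_\mu,\epsilon_\mu>0$ depend only on $\mu$.*

Part 2 is the known central limit theorem for subsampled composition (Bu et al., 2020), and part 3 quantifies the loss observed by Zhu et al. (2022). Part 1 says that the sums (1) suffice to remove this loss. The factor $\epsilon$ in part 3 is of order $\sqrt{\log(1/\delta)}$. Appendix D proves all three parts.

## 4. Numerical Illustration and Discussion

The numbers in this section are rounded evaluations of closed forms, and no proof depends on them.

**Comparing conversions.** In the limit of Theorem 12 with $\alpha$ fixed, $b\to\binom\alpha2\mu^2$ and (5) becomes

$$
\Phi(-t)-e^\epsilon\Phi(-t-\mu)+\delta_b^{\rm MA}(\epsilon)\,\Phi\big(t-(\alpha-1)\mu\big),\qquad t=\frac{\log c}{\mu}-\frac\mu2 ,
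$$

where $\Phi$ is the standard normal distribution function. For $\mu=1$ and $\epsilon=6$ we obtain:

| Method | $\delta$ |
|---|---|
| Moments accountant (3), best real order | $1.6\times10^{-8}$ |
| Guarantee (6), $\alpha=8$ | $5.7\times10^{-9}$ |
| Guarantee (6), $\alpha=12$ | $3.5\times10^{-9}$ |
| Guarantee (6), $\alpha=20$ | $3.0\times10^{-9}$ |
| True limit $\delta^{\rm G}_1(6)$ | $2.8\times10^{-9}$ |

**Choosing the order.** At a fixed rate, a larger $\alpha$ shrinks $\mathsf E$ but inflates $\lambda$. For the Gaussian mechanism with $\sigma=1$, $\gamma=10^{-3}$ and $\alpha=12$, a round costs about $1.17\times10^{-4}$, and $\lambda\gamma^2$ exceeds $T\gamma^2(e-1)$ by about 3%. The inflation grows rapidly past the phase transition observed by Zhu & Wang (2019). When the costs are fixed in advance, (6) may be minimized over $\alpha$. When they are adaptive, $\alpha$, $\gamma$ and $b$ must be fixed before the run.

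## 5. Conclusion

The binomial sum of Zhu & Wang (2019), added over rounds without its logarithm, determines an explicit dominating pair for an entire fully adaptive composition. The pair is optimal up to one unit of cost among accountants that use the same information. We have not determined $\delta_b^*$ exactly within that unit. Non-integer orders, and the joint use of budgets at several orders, also remain open.

## A. Proof of the upper bound

In the appendices, $x$ denotes a real variable and $\phi(x)=x^\alpha$. We write $\kappa=e^\epsilon$, so that $c=\kappa\alpha/(\alpha-1)$. Random variables multiplied together are independent. For a function $F$ with locally Lipschitz derivative, let

$$
J_F(r,t)=F(r)-F(t)-F'(t)(r-t)=\int_r^t(u-r)F''(u)\,du .
$$

Note that $J_\phi(xu,x)=x^\alpha\psi(u)$.

### A.1. The effect of the exponential pair

Define

$$
f_c(x)=\int_0^x\min(u/c,1)^{\alpha-1}du=\begin{cases}x^\alpha/(\alpha c^{\alpha-1}),&x\le c,\\ x-\kappa,&x\ge c.\end{cases}
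$$

The density of $\mathrm{Exp}(\alpha)$ with respect to $\mathrm{Exp}(\alpha-1)$ is $W=\frac{\alpha}{\alpha-1}e^{-\xi}$. For $\xi\sim\mathrm{Exp}(\alpha-1)$ we have $\Pr[\kappa W\le u]=\min(u/c,1)^{\alpha-1}$, and hence $\mathbb E(x-\kappa W)_+=f_c(x)$. A pair $\mathsf A$ with likelihood ratio $L$ therefore has

$$
\delta_{\mathsf A}(\epsilon)=\mathbb E(L-\kappa)_+,\qquad\delta_{\mathsf A\otimes\mathsf E}(\epsilon)=\mathbb E(L-\kappa W)_+=\mathbb Ef_c(L). \tag{7}
$$

The family $\{f_c\}$ is closed under scaling:

$$
f_c(Mx)=Mf_{c/M}(x)\qquad(M>0). \tag{8}
$$

Both $(x-\kappa)_+-x$ and $f_c(x)-x$ are bounded and continuous. So the two quantities in (7) converge whenever mean-one likelihood ratios converge in law to a mean-one limit.

### A.2. Reduction to two points

For $y\ge1$, let $Y$ equal $y$ with probability $p=\gamma/(y-a)$ and equal $a$ otherwise. Then $\mathbb EY=1$, and

$$
\mathbb EF(Y)=F(a)+\gamma\frac{F(y)-F(a)}{y-a},\qquad\frac{d}{dy}\mathbb EF(Y)=\frac{\gamma\,J_F(a,y)}{(y-a)^2}. \tag{9}
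$$

Taking $F=\phi$ shows that the cost $\theta=\mathbb EY^\alpha-1$ increases from $0$ to $\infty$ with positive derivative. Write $Y_\theta$ for the variable of cost $\theta$.

**Lemma 13.** *If $Z\ge a$, $\mathbb EZ=1$ and $\mathbb EZ^\alpha=1+\beta$, then $\mathbb Ef_c(Z)\le\mathbb Ef_c(Y_\beta)$ for all $c>0$.*

*Proof.* We use the sign-change argument of Karlin & Novikoff (1963). Let $\Delta(u)=\mathbb E(Y_\beta-u)_+-\mathbb E(Z-u)_+$. This function vanishes on $[0,a]$. On $[a,y]$ it is a linear function minus a convex one, so it is concave. On $[y,\infty)$ it is nonpositive. Thus $\Delta\ge0$ up to some point and $\Delta\le0$ afterwards.

Taylor's formula gives $\int_0^\infty\Delta\phi''=\mathbb EY_\beta^\alpha-\mathbb EZ^\alpha=0$. Therefore $\int_0^c\Delta\phi''\ge0$. This integral equals $\alpha c^{\alpha-1}(\mathbb Ef_c(Y_\beta)-\mathbb Ef_c(Z))$. □

### A.3. From two points to Poisson

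Square brackets denote divided differences, with repeated points allowed.

**Lemma 14.** *For fixed $y>0$, the ratio $R(r,s,t)=\phi[r,s,t,y]/\phi[r,s,t]$ is nonincreasing in each of $r,s,t>0$.*

*Proof.* Define $h_n=h_n(r,s,t)$ by $\sum_nh_nz^n=\frac1{(1-rz)(1-sz)(1-tz)}$, with $h_n=0$ for $n<0$. Divided differences of powers are complete homogeneous symmetric polynomials, so

$$
\phi[r,s,t]=h_{\alpha-2},\qquad\phi[r,s,t,y]=\sum_{j\ge0}y^jh_{\alpha-3-j}.
$$

By symmetry, it suffices to show that $h_m/h_n$ is nonincreasing in $r$ for $0\le m\le n$.

Differentiating the generating function gives $\partial_r\log h_n=\sum_{j\ge0}r^jh_{n-1-j}/h_n$. The sequence $(h_n)$ is a convolution of geometric sequences. It is therefore log-concave, since convolution preserves log-concavity (Bentkus, 2004, Lemma 4.1). Hence each ratio $h_{n-1-j}/h_n$ is nondecreasing in $n$, and so $\partial_r\log h_m\le\partial_r\log h_n$. □

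The next lemma is the main step. It says that spending extra cost on enlarging $Y$ gains no more than spending it on an independent Poisson factor.

**Lemma 15.** *Let $y>1$, $p=\gamma/(y-a)$, and let $F$ be a positive multiple of some $f_c$. Then*

$$
\frac{J_F(a,y)}{J_\phi(a,y)}\le\frac{(1-p)J_F(a^2,a)+p\,J_F(ay,y)}{J_\phi(a,1)}. \tag{10}
$$

*Proof.* Normalize so that $F''(u)=\phi''(u)\mathbf 1\{u<c\}$. If $c\le a$, the left side is zero. Neither side depends on $c$ once $c\ge y$. So assume $a<c\le y$, in which case $J_F(a^2,a)=a^\alpha J_\phi(a,1)$.

Put $v=c/a$ and

$$
B_s=\frac{J_\phi(a,s)}{s-a}=\phi'(s)-\phi[a,s].
$$

Substitute $u=at$ in the integrals for $J_F(a,y)$ and $J_F(ay,y)$, and multiply (10) by $(y-a)/a^\alpha$. Since $(1-p)(y-a)=y-1$ and $p(y-a)=\gamma$, the claim becomes

$$
I(v):=\int_1^v\left[\frac{t-1}{B_y}-\frac{(t-y)_+}{B_1}\right]\phi''(t)\,dt\le y-1. \tag{11}
$$

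We prove (11) for all $v\ge1$. Let $g(t)=\phi[1,y,t]$, which is positive and nondecreasing for $t>0$. From $\phi'(y)-\phi'(1)=(y-1)(g(1)+g(y))$ and $\phi[a,y]-\phi[a,1]=(y-1)g(a)$ we get

$$
H:=\frac{B_y-B_1}{y-1}=g(y)+g(1)-g(a)>0. \tag{12}
$$

The bracket in (11) is positive on $(1,v^*)$ and negative afterwards, where

$$
v^*=y+d,\qquad d=B_1/H,\qquad v^*-1=B_y/H .
$$

So $I$ is largest at $v^*$. On $[1,v^*]$ the bracket is $(y-1)/B_y$ times the tent function with height one at $y$. Integrating by parts, the integral of this tent against $\phi''$ is $\phi[y,v^*]-\phi[1,y]=(v^*-1)g(v^*)$. Hence

$$
I(v^*)=(y-1)\,g(v^*)/H .
$$

It remains to show that $g(v^*)\le H$. Using $dH=B_1=\gamma\,\phi[a,1,1]$, we have

$$
\begin{aligned}
g(v^*)-g(y)&=d\,\phi[1,y,v^*,y]=d\,g(v^*)\,R(1,y,v^*),\\
g(1)-g(a)&=\gamma\,\phi[a,1,1,y]=d\,H\,R(a,1,1).
\end{aligned}
$$

Since $(a,1,1)\le(1,y,v^*)$ coordinatewise, Lemma 14 and (12) give

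$$
1-\frac{g(y)}{g(v^*)}=d\,R(1,y,v^*)\le d\,R(a,1,1)=1-\frac{g(y)}H .
$$

Thus $g(v^*)\le H$. □

**Lemma 16.** *Under the hypotheses of Lemma 13, $\mathbb Ef_c(xZ)\le\mathbb Ef_c(x\Lambda_\beta)$ for all $x,c>0$.*

*Proof.* By (8) and Lemma 13, we may take $x=1$ and $Z=Y_\beta$. Let $F$ be Lipschitz with locally Lipschitz derivative. Equation (9) and termwise differentiation of the Poisson series give

$$
\frac d{d\theta}\mathbb EF(Y_\theta)=\frac{J_F(a,y)}{J_\phi(a,y)},\qquad\frac d{dr}\mathbb EF(\Lambda_r)=\frac{\mathbb EJ_F(a\Lambda_r,\Lambda_r)}{J_\phi(a,1)}. \tag{13}
$$

The differentiated series converge locally uniformly because $F'$ is bounded and $\Lambda_r$ is bounded for bounded $r$.

Let $\Gamma(\theta)=\mathbb Ef_c(Y_\theta\Lambda_{\beta-\theta})$ on $[0,\beta]$. Condition on $\Lambda_{\beta-\theta}$ and put $F(u)=f_c(u\Lambda_{\beta-\theta})$. By (13), $\Gamma'(\theta)$ is the expectation of the left side of (10) minus its right side. By (8), Lemma 15 applies to $F$, so $\Gamma'\le0$ on $(0,\beta)$. Hence $\Gamma(\beta)\le\Gamma(0)$. □

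### A.4. Completing the proofs

*Proof of Theorem 5.* As in Feldman & Zrnic (2021), we handle adaptive costs with a supermartingale. Let $U(x,r)=\mathbb Ef_c(x\Lambda_r)$. For a round $Z$ of cost $\beta\le r$, apply Lemma 16 conditionally on $\Lambda_{r-\beta}$ to get

$$
\mathbb E\,U(xZ,r-\beta)\le\mathbb Ef_c(x\Lambda_{r-\beta}\Lambda_\beta)=U(x,r).
$$

Let $L_t$ be the likelihood ratio of the first $t$ rounds, and let $r_t=b-\sum_{i\le t}\beta_i\ge0$. The cost $\beta_t$ is determined before round $t$, so $U(L_t,r_t)$ is a supermartingale under $Q$. Jensen's inequality gives $f_c(x)\le U(x,r)$. At the last round $T$, therefore,

$$
\mathbb Ef_c(L_T)\le\mathbb E\,U(L_T,r_T)\le U(1,b)=\mathbb Ef_c(\Lambda_b).
$$

This holds for every $c>0$, which by (7) is the theorem. □

*Proof of Corollary 6.* We have $\Lambda_b>c$ exactly when $N<m$. Weighting the law of $N$ by $\Lambda_b^j/\mathbb E\Lambda_b^j$ gives $\mathrm{Poi}(a^j\lambda)$. Splitting $\mathbb Ef_c(\Lambda_b)$ at $c$ yields (5). The inequality $f_c(x)\le x^\alpha/(\alpha c^{\alpha-1})$ gives $\bar\delta_b\le\delta_b^{\rm MA}$. Theorem 5 and (2) give (6). □

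*Proof of Corollary 7.* For $s<0$ or $1<s<\alpha$, the function $x^s$ is convex, and the likelihood ratio of $\mathsf E$ has a finite positive $s$th moment. Apply data processing to the second relation of Theorem 5 and cancel this moment. We get $\mathbb EL_T^s\le\mathbb E\Lambda_b^s$, which extends to $s=\alpha$ by Fatou's lemma.

Both bounds now follow from (4), since $(s-1)D_s(Q\|P)=\log\mathbb EL_T^{1-s}$. Sharpness follows from Fatou's lemma applied to the runs in part 1 of Theorem 8. □

## B. Proof of the lower bound

The strategy below is a form of bold play (Dubins & Savage, 1965).

**Lemma 17.** *For every $x>0$ there is a $(\gamma,1)$-run whose likelihood ratio $M$ satisfies $\mathbb E(xM-\kappa)_+\ge f_c(x)$.*

*Proof.* By scaling, take $c=1$ and $\kappa=1-1/\alpha$. If $x\ge1$, take $M=1$. Otherwise choose a grid

$$
x=u_0>u_1>\dots>u_k=u_*:=\frac{x-x^\alpha}{1-x^\alpha}>0 .
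$$

Let $x$ times the running likelihood ratio be the following martingale. From $u_i$ it jumps to $1$ and stops with probability $(u_i-u_{i+1})/(1-u_{i+1})$. Otherwise it moves to $u_{i+1}$. For a fine grid, all one-round ratios are at least $a$.

The martingale ends at $1$ or $u_*$, so it ends at $1$ with probability $(x-u_*)/(1-u_*)=x^\alpha$. Thus $\mathbb E(xM-\kappa)_+\ge x^\alpha/\alpha=f_1(x)$.

It remains to bound the cost. The round starting from $u_i$ costs

$$
\mathbb E\psi(Z)=\frac{u_i-u_{i+1}}{1-u_{i+1}}\psi(1/u_i)+O\big((u_i-u_{i+1})^2\big).
$$

Put $n=\alpha-1$ and $G(s)=1+s+\dots+s^{n-1}$. As the mesh tends to zero, the sum of these costs tends to

$$
C=\int_{u_*}^x\frac{\psi(1/u)}{1-u}\,du=\int_{s_0}^{s_0+1/G_0}\left(G(s)-\frac ns\right)ds,
$$

where $s=1/u$, $s_0=1/x$ and $G_0=G(s_0)$. It suffices to show that $C<1$. With $s=s_0+\tau/G_0$,

$$
C=1+\frac1{G_0}\int_0^1\frac{s(G(s)-G_0)-n}{s}\,d\tau .
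$$

The polynomial $sG(s)$ has degree $n$ and nonnegative coefficients, and $s_0G_0\ge n$. Therefore

$$
s(G(s)-G_0)\le sG(s)-s_0G_0\le s_0G_0\big((s/s_0)^n-1\big)\le s_0G_0\big(e^{n\tau/(s_0G_0)}-1\big)\le n(e^\tau-1),
$$

where the last step uses convexity of the exponential.

The function $e^\tau-2$ changes sign from negative to positive at $\tau=\log2$, and $1/s$ decreases in $\tau$. If $\bar s$ is the value of $s$ at $\tau=\log2$, then

$$
\int_0^1\frac{e^\tau-2}s\,d\tau\le\frac1{\bar s}\int_0^1(e^\tau-2)\,d\tau=\frac{e-3}{\bar s}<0 .
$$

Hence $C<1$. □

*Proof of Theorem 8.* For part 1, the case $b=0$ is trivial, so let $b>0$. Let $\mathsf A_n$ consist of $n$ independent rounds with ratio $Y_{b/n}$. Such a round is a subsampled counting query with $\mathrm{Exp}(\log(1/p))$ noise, on a dataset where only the added record is counted.

By (9), $y=1+\gamma\lambda/n+o(1/n)$, and so $1-p=\lambda/n+o(1/n)$. The likelihood ratio $L^{(n)}$ of $\mathsf A_n$ has the law of $y^n(a/y)^{\mathrm{Bin}(n,1-p)}$, which converges to that of $e^{\gamma\lambda}a^N$. Convergence of the profiles follows from Section A.1.

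For part 2, the first inequality is Theorem 5. For the second, run $\mathsf A_n$ and then continue with the run of Lemma 17 for $x=L^{(n)}$. Only finitely many values of $x$ occur, so after padding with empty rounds this is a $(\gamma,b+1)$-run. Its profile at $\epsilon$ is at least $\mathbb Ef_c(L^{(n)})$, which tends to $\bar\delta_b(\epsilon)$.

For part 3, note that $f_c(x)$ is a concave function of $x^\alpha$ that vanishes at zero. Since $\mathbb E\Lambda_1^\alpha=e$, Jensen's inequality gives $\mathbb Ef_c(x\Lambda_1)\le e\,f_c(x)$. Hence $\bar\delta_b\le e\,\bar\delta_{b-1}\le e\,\delta_b^*$. □

## C. Proof of Theorem 10

Sufficiency follows by taking the product of the second relation in Theorem 5 with $\mathsf S$.

For necessity, write $\mathsf C=(C,C')$. Let $V$ be the density of the absolutely continuous part of $C'$ with respect to $C$, regarded as a random variable under $C$. Put $F(x)=\mathbb E(x-V)_+$. As in (7), $\delta_{\mathsf A\otimes\mathsf C}(\epsilon)=\kappa\,\mathbb EF(L/\kappa)$. The hypothesis therefore gives

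$$
\mathbb EF(xZ)\le\mathbb EF(x\Lambda_\beta) \tag{14}
$$

for every $x>0$, every $a\in(0,1)$, and every round $Z\ge a$ of cost $\beta$.

Let $M$ have a smooth density with compact support in $(0,\infty)$. Then $\tilde F(x)=\mathbb EF(xM)$ is smooth and Lipschitz, and it also satisfies (14).

Fix $s>1$. Let $Z=s$ with probability $\eta$, and $Z=(1-\eta s)/(1-\eta)$ otherwise. For small $\eta$ we have $Z\ge a$, and the cost is $\eta\psi(s)+O(\eta^2)$. Comparing first-order terms in (14), with the help of (13), gives

$$
\frac{J_{\tilde F}(xs,x)}{J_\phi(xs,x)}\le\frac{J_{\tilde F}(xa,x)}{J_\phi(xa,x)} .
$$

The two sides are weighted averages of $w=\tilde F''/\phi''$ over $[x,xs]$ and $[xa,x]$. If $w'(x)>0$, the inequality fails for $s$ and $a$ near $1$. So $w$ is nonincreasing, which means that $\tilde F'(x)$ is concave as a function of $x^{\alpha-1}$.

Now shrink the support of $M$ to the point $1$. Then $\tilde F'(x)\to\Pr[V\le x]$ at every continuity point. By right-continuity, the distribution function of $V^{\alpha-1}$ is concave on $(0,\infty)$. Khinchin's theorem (Feller, 1971, Section V.9) says that a nonnegative variable with this property is distributed as a uniform variable on $[0,1]$ times an independent nonnegative variable.

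The variable $W^{\alpha-1}$ of Section A.1 is uniform on an interval starting at $0$. Hence $V$ has the law of $WK$ for some independent $K\ge0$, and $\mathbb EK=\mathbb EV\le1$.

Let the first law of $\mathsf S$ be the law of $K$. Let the second have density $K$ with respect to the first, with the remaining mass on an extra point. Then $\mathsf C$ and $\mathsf E\otimes\mathsf S$ both have profile $\mathbb E(1-\kappa WK)_+$. □

## D. Proof of Theorem 12

Put $\rho=\mu^2/2$. The Gaussian pair has likelihood ratio $L_\mu$ with $\log L_\mu\sim\mathcal N(-\rho,2\rho)$.

*Part 1.* Fix $\alpha$. By (1), $b=T\beta\to\binom\alpha2\mu^2$. Also $\psi(a)\sim\binom\alpha2\gamma^2$, so $\lambda\gamma^2\to\mu^2$. By (4), $\log\mathbb E\Lambda_b^s\to\rho s(s-1)$ for every real $s$, and hence $\Lambda_b\to L_\mu$ in law.

Since $0\le f_c(x)-(x-\kappa)_+\le\kappa/(\alpha-1)$, we obtain

$$
\lim_{\gamma\to0}\bar\delta_b(\pm\epsilon)\le\delta^{\rm G}_\mu(\pm\epsilon)+\frac{e^{\pm\epsilon}}{\alpha-1} .
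$$

The Gaussian pair has the same profile in both directions. Use (2) and let $\alpha\to\infty$.

*Part 2.* The variable $\zeta=d\nu_1/d\nu_0-1\ge-1$ has mean zero, variance $e^{\epsilon_{\mathcal M}(2)}-1$ and finite moments. For real $s$, Taylor's theorem gives

$$
\mathbb E(1+\gamma\zeta)^s=1+\tfrac12s(s-1)\gamma^2\,\mathbb E\zeta^2+O(\gamma^3).
$$

So $\log\mathbb EL_T^s\to\rho s(s-1)$, and $L_T\to L_\mu$ in law. The profile on these neighbors therefore tends to $\delta_\mu^{\rm G}$, and part 1 bounds it on all others.

*Part 3.* The last computation shows that $D_s(P\|Q)\to\rho s$ for positive $s\ne1$. By monotonicity in $s$, the convergence is uniform on compact subsets of $(0,\infty)$.

We construct a pair with a smaller RDP curve and a larger $\delta$. Let

$$
z=\epsilon+1/\epsilon,\qquad p=\tfrac14e^{-(z-\rho)^2/(4\rho)},\qquad(P',Q')=\big(\mathrm{Ber}(p),\ \mathrm{Ber}(pe^{-z})\big).
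$$

Choose $s_0>1$ with $e^{\rho s_0(s_0-1)}\ge2$. For $s\ge s_0$, completing the square gives

$$
e^{(s-1)D_s(P'\|Q')}\le1+pe^{(s-1)z}\le1+\tfrac14e^{\rho s(s-1)}<e^{\rho s(s-1)} .
$$

Both $D_{s_0}(P'\|Q')$ and $D_\infty(Q'\|P')$ tend to zero as $\epsilon\to\infty$. So for large $\epsilon$, the two-sided RDP curve of $(P',Q')$ is strictly below $\rho s$ for all $s\ge1/2$. This curve is continuous and bounded. By locally uniform convergence and monotonicity, it lies below the composition's curve at all orders once $\gamma$ is small.

A valid conversion rule must then cover $(P',Q')$. For $\epsilon\ge1$ we have $(z-\rho)^2\le(\epsilon-\rho)^2+3$, so the rule's output is at least

$$
p\,(1-e^{-1/\epsilon})\ge\frac{e^{-3/(4\rho)}}{8\epsilon}\,e^{-(\epsilon-\rho)^2/(4\rho)} .
$$

On the other hand, with $\Xi\sim\mathcal N(\rho,2\rho)$ and $\epsilon>\rho$,

$$
\delta^{\rm G}_\mu(\epsilon)=\mathbb E(1-e^{\epsilon-\Xi})_+\le\mathbb E(\Xi-\epsilon)_+\le\frac{\mu^3}{\sqrt{2\pi}\,(\epsilon-\rho)^2}\,e^{-(\epsilon-\rho)^2/(4\rho)} .
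$$

The ratio of the last two bounds is at least $k_\mu\epsilon$ for large $\epsilon$. □
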